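\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\mi}{\mathrm{i}}
\DeclareMathOperator{\ve}{vec}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\title{Asymptotic normality of LU estimators for structural vector
autoregressive models via one linear equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structural vector autoregressive (SVAR) model with correlated innovations
can be identified by zero restrictions on its lag coefficients.
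Shimokawa and Fujimori (2025) estimated such a model by LU decomposition
and proved that the estimators are asymptotically normal.
We give a simpler proof of their theorem.
The structural estimators solve one square linear system, and subtracting
the true values from this system gives an exact formula for the estimation
error. Existence, uniqueness, differentiability, and the reduction to least
squares all follow from this computation, without Gaussian elimination,
principal minors, or a Taylor remainder.
The proof needs two moments instead of four, and it gives the Jacobians in
the asymptotic covariance matrices in closed form.
\end{abstract}

\section{Introduction}\label{sec:intro}
Since \citet{Sims1980}, structural vector autoregressive (SVAR) models have
served to separate contemporaneous effects from lagged ones.
For a $k$-dimensional series, the model of order $p$ reads
\begin{equation}\label{eq:svar}
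\bm Y_t=\bm A_0\bm Y_t+\bm A\bm X_{t-1}+\bm v_t,\quad t\in\mathbb Z,
\end{equation}
where $\bm X_{t-1}=(1,\bm Y_{t-1}^\top,\ldots,\bm Y_{t-p}^\top)^\top$ has
length $r=1+kp$, the matrix $\bm A=(\bm\mu,\bm A_1,\ldots,\bm A_p)$ collects
the intercept and the lag coefficients, and $\bm v_t$ is the innovation.
With $\bm Q=(\bm I_k-\bm A_0)^{-1}$, its reduced form is
\begin{equation}\label{eq:reduced}
\bm Y_t=\bm B\bm X_{t-1}+\bm e_t,\qquad
\bm B=\bm Q\bm A,\quad \bm e_t=\bm Q\bm v_t.
\end{equation}
Least squares estimates $\bm B$, but $\bm B$ determines $(\bm A_0,\bm A)$
only under restrictions.
Much of the literature, including \citet{Rubio2010}, combines zero
restrictions with a diagonal $\Var[\bm v_t]$.

\citet{SF2025} allowed $\Var[\bm v_t]$ to be non-diagonal.
They assumed that $\bm A_0$ is strictly lower-triangular and that $k$ known
columns of $\bm A$ form a non-singular upper-triangular matrix.
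Then $\bm Q$ is the lower factor in an LU decomposition of the same columns
of $\bm B$.
Their main result (Theorem 3.4 there) is the asymptotic normality of the
resulting estimators of $\bm Q$, $\bm A_0$, and $\bm A$.
Their proof, the only one we know of, rests on four facts:
\begin{itemize}
\item[(a)] a matrix with nonzero leading principal minors has a unique LU
decomposition;
\item[(b)] the entries of the factors are rational functions that are regular
at such a matrix, which one verifies by induction along Gaussian elimination;
\item[(c)] the delta method;
\item[(d)] the limit theorem for least squares in \eqref{eq:reduced}, quoted
under a fourth moment condition.
\end{itemize}
The Jacobians are left implicit and are computed by software in their
simulations.

In this study, we replace (a)--(c) by the single equation
\begin{equation}\label{eq:key}
\bm A_0\bm B+\bm A=\bm B.
\end{equation}
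Unlike $\bm B=\bm Q\bm A$, it is linear in its unknowns, and the zero
restrictions leave exactly as many unknowns as equations.
At the true value of $\bm B$, it is inverted by splitting a matrix into its
two triangular parts.
We also prove (d), under two moments.
No result of \citet{SF2025} is used.

The ideas involved have earlier sources.
Solving \eqref{eq:key} at the estimated reduced form is indirect least
squares, the classical method for exactly identified simultaneous equations
\citep{KH1953}; see \citet{Hsiao2006} for the simultaneous equations view of
SVAR models.
The triangular splitting and the derivative of the LU decomposition are known
in matrix analysis; see \citet{Stewart1993}, \citet{CRV2014}, and
\citet{BV2025}. The last two take the existence of the decomposition from (a)
and then differentiate it.
Writing an increment as a continuous slope times the increment of the argument
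is Carath\'eodory's form of differentiability \citep{Kuhn1991}.
That two moments suffice for autoregressions is also classical
\citep{Anderson1959}.
Our contribution is the observation that one inversion of \eqref{eq:key} does
all the non-probabilistic work in the theorem.

Section \ref{sec:model} fixes the model and shows the argument for two
variables. Section \ref{sec:inference} states the theorem and its consequence
for testing $\bm A_0=\bm O$, and Section \ref{sec:proofs} proves them.
The Appendix contains a direct proof of the one central limit theorem we use.

\section{SVAR models}\label{sec:model}
\subsection{Model setup}
An asterisk marks a true value.
Fix known distinct indices $j_1,\ldots,j_k\in\{1,\ldots,r\}$.
For $\bm C\in\R^{k\times r}$, let $g(\bm C)$ be the $k\times k$ matrix formed
by columns $j_1,\ldots,j_k$ of $\bm C$, in this order.
The map $g$ is linear, and $g(\bm N\bm C)=\bm Ng(\bm C)$ for
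$\bm N\in\R^{k\times k}$.

\begin{assumption}\label{as:model}
\leavevmode
\begin{itemize}
\item[(i)] $\bm A_{0*}$ is strictly lower-triangular, and
$\bm U_*:=g(\bm A_*)$ is upper-triangular and non-singular.
\item[(ii)] $\det(\bm I_k-\sum_{s=1}^p\bm Q_*\bm A_{s*}z^s)\neq0$ for all
complex $z$ with $|z|\le1$.
\item[(iii)] The $\bm v_t$ are i.i.d.\ with mean zero and finite covariance
matrix $\bm\Omega$.
\end{itemize}
\end{assumption}

By (i), $\bm Q_*$ is lower-unitriangular, that is, lower-triangular with unit
diagonal.
By (ii), the inverse of the matrix polynomial has a power series
$\sum_{s\ge0}\bm\Psi_sz^s$ with geometrically decaying coefficients.
As in \citet{SF2025}, the data come from the stationary solution
\begin{equation}\label{eq:ma}
\bm Y_t=\sum_{s=0}^\infty\bm\Psi_s\bm Q_*(\bm\mu_*+\bm v_{t-s}).
\end{equation}
Thus $\bm X_t$ is a fixed square-integrable function of
$(\bm v_t,\bm v_{t-1},\ldots)$. In particular, it is stationary and ergodic.

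\subsection{A motivating example}
\begin{eg}\label{eg:two}
Let $k=2$, let $\alpha$ be the only free entry of $\bm A_0$, and let
$(\beta_1,\beta_2)^\top$ be the first column of $g(\bm B)$.
The $(2,1)$ entry of $g(\bm A)$ vanishes, so \eqref{eq:key} gives
$\alpha\beta_1=\beta_2$, where $\beta_{1*}\ne0$.
The estimator solves $\hat\alpha\hat\beta_1=\hat\beta_2$.
Subtracting $\alpha_*\hat\beta_1$ from both sides yields
\[
\hat\alpha-\alpha_*=\hat\beta_1^{-1}
\{(\hat\beta_2-\beta_{2*})-\alpha_*(\hat\beta_1-\beta_{1*})\}.
\]
The first factor converges to a constant, and the second is linear in the
least squares error.
Our proof is this computation, with a linear operator in place of
$\hat\beta_1$.
\end{eg}

\section{Identification and statistical inference}\label{sec:inference}
\subsection{Estimation of the coefficient matrices}
Given $\bm Y_{1-p},\ldots,\bm Y_T$, the least squares estimator of $\bm B$ is
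\[
\hat{\bm B}_T=\Bigl(\frac1T\sum_{t=1}^T\bm Y_t\bm X_{t-1}^\top\Bigr)
\hat{\bm\Gamma}_T^{-1},\qquad
\hat{\bm\Gamma}_T=\frac1T\sum_{t=1}^T\bm X_{t-1}\bm X_{t-1}^\top.
\]

\begin{assumption}\label{as:gamma}
The matrix $\bm\Gamma=\E[\bm X_0\bm X_0^\top]$ is positive definite.
\end{assumption}

Write $\bm b=\ve(\bm B)$, $\hat{\bm b}_T=\ve(\hat{\bm B}_T)$,
$\bm\Sigma=\Var[\bm e_t]=\bm Q_*\bm\Omega\bm Q_*^\top$, and
$\bm\Sigma_b=\bm\Gamma^{-1}\otimes\bm\Sigma$.
Normality will come from the following special case of the martingale central
limit theorem of \citet{Billingsley1961} and \citet{Ibragimov1963}, which is
proved in the Appendix.

\begin{lem}\label{lem:clt}
Under Assumption \ref{as:model}(iii), let
$\bm h_t=h(\bm v_t,\bm v_{t-1},\ldots)$ for a measurable $\R^k$-valued
function $h$ with $\E\|\bm h_0\|^2<\infty$. Then, as $T\to\infty$,
\[
S_T:=\frac1{\sqrt T}\sum_{t=1}^T\bm h_{t-1}^\top\bm v_t\to^dN(0,\sigma^2),
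\qquad \sigma^2=\E[\bm h_0^\top\bm\Omega\bm h_0].
\]
\end{lem}

By an LU decomposition we mean a factorization $\bm L\bm U$ with $\bm L$
lower-unitriangular and $\bm U$ upper-triangular.
When $g(\bm B)$ is non-singular and has a unique LU decomposition
$\bm L\bm U$, put
\begin{equation}\label{eq:def}
\bm Q(\bm B)=\bm L,\qquad \bm A_0(\bm B)=\bm I_k-\bm L^{-1},\qquad
\bm A(\bm B)=\bm L^{-1}\bm B.
\end{equation}
Let $f_1(\bm b)$, $f_2(\bm b)$, and $f_3(\bm b)$ be the vectorizations of
these three matrices.
The estimators of \citet{SF2025} for $\bm q_*=\ve(\bm Q_*)$,
$\bm a_{0*}=\ve(\bm A_{0*})$, and $\bm a_*=\ve(\bm A_*)$ are
\[
\hat{\bm q}_T=f_1(\hat{\bm b}_T),\qquad
\hat{\bm a}_{0T}=f_2(\hat{\bm b}_T),\qquad
\hat{\bm a}_T=f_3(\hat{\bm b}_T).
\]
A statistic may be given any fixed value on the event where its formula is
undefined.
Finally, let $\low(\cdot)$ set the entries on and above the diagonal to zero,
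and define
\[
H(\bm Z)=\low\bigl(g(\bm Z)\bm U_*^{-1}\bigr),\qquad \bm Z\in\R^{k\times r}.
\]

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:model} and \ref{as:gamma}, the following hold.
\begin{itemize}
\item[(i)] The maps $f_1,f_2,f_3$ are defined near $\bm b_*$, take the values
$\bm q_*,\bm a_{0*},\bm a_*$ at $\bm b_*$, and are differentiable there.
Their Jacobians $\bm J_1,\bm J_2,\bm J_3$ at $\bm b_*$ send
$\ve(\bm Q_*\bm Z)$ to the vectorizations of
\begin{equation}\label{eq:jac}
\bm Q_*H(\bm Z),\qquad H(\bm Z)\bm Q_*^{-1},\qquad \bm Z-H(\bm Z)\bm A_*,
\end{equation}
respectively, for every $\bm Z\in\R^{k\times r}$.
\item[(ii)] With $\bm J=(\bm J_1^\top,\bm J_2^\top,\bm J_3^\top)^\top$,
\[
\sqrt T\begin{pmatrix}\hat{\bm q}_T-\bm q_*\\
\hat{\bm a}_{0T}-\bm a_{0*}\\ \hat{\bm a}_T-\bm a_*\end{pmatrix}
\to^dN(\bm0,\bm J\bm\Sigma_b\bm J^\top),\quad T\to\infty.
\]
In particular, the $l$-th block has the limit $N(\bm0,\bm\Sigma_l)$ with
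$\bm\Sigma_l=\bm J_l\bm\Sigma_b\bm J_l^\top$, $l=1,2,3$.
\end{itemize}
\end{thm}

\begin{rem}
The last sentence of (ii) is the conclusion of Theorem 3.4 of \citet{SF2025},
for the same estimators and the same covariance matrices.
Their Assumptions 2.2, 3.1, and 3.3 imply ours.
They require in addition that $\E\|\bm v_t\|^4<\infty$, that $\bm\Omega$ be
positive definite, and that $\bm B_*$ be interior to a compact parameter
space.
\end{rem}

\subsection{Testing for contemporaneous effects}
Formula \eqref{eq:jac} also gives the testing result of
\citet[Theorem 3.8]{SF2025}, including the positivity of the variances by
which the statistics are normalized.
Let $k\ge2$.
Let $\bm\theta_1(\bm b)$, $\bm\theta_2(\bm b)$, and $\bm\theta_3(\bm b)$ list
the entries below the diagonal of $\bm Q(\bm B)$, $\bm A_0(\bm B)$, and
$g(\bm B)$, and let $\bm G_l(\bm b)$ be the Jacobian of $\bm\theta_l$.
Put $\hat{\bm e}_t=\bm Y_t-\hat{\bm B}_T\bm X_{t-1}$ and
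$\hat{\bm\Sigma}_T=T^{-1}\sum_{t=1}^T\hat{\bm e}_t\hat{\bm e}_t^\top$.
For a fixed nonzero $\bm w\in\R^{k(k-1)/2}$, define
\[
z_{lT}=\frac{\sqrt T\,\bm w^\top\bm\theta_l(\hat{\bm b}_T)}{\hat s_{lT}},
\qquad
\hat s_{lT}^2=\bm w^\top\bm G_l(\hat{\bm b}_T)
(\hat{\bm\Gamma}_T^{-1}\otimes\hat{\bm\Sigma}_T)
\bm G_l(\hat{\bm b}_T)^\top\bm w.
\]

\begin{cor}\label{cor:test}
In the setting of Theorem \ref{thm:main}, let $\bm\Omega$ be positive definite
and let $l\in\{1,2,3\}$.
\begin{itemize}
\item[(i)] If $\bm A_{0*}=\bm O$, then $z_{lT}\to^dN(0,1)$.
\item[(ii)] If $\bm w^\top\bm\theta_l(\bm b_*)\ne0$, then
$\Prob(|z_{lT}|>c)\to1$ for all $c>0$.
\end{itemize}
\end{cor}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\mathcal V$ be the vector space of pairs
$(\bm N,\bm M)\in\R^{k\times k}\times\R^{k\times r}$ with $\bm N$ strictly
lower-triangular and $g(\bm M)$ upper-triangular.
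Since $\bm N$ has as many free entries as $\bm M$ has prescribed zeros,
$\dim\mathcal V=kr$.
For each $\bm B$, consider the linear map
\[
F_{\bm B}:\mathcal V\to\R^{k\times r},\qquad
F_{\bm B}(\bm N,\bm M)=\bm N\bm B+\bm M.
\]
If $\bm Z=F_{\bm B_*}(\bm N,\bm M)$, then $g(\bm B_*)=\bm Q_*\bm U_*$ gives
\[
g(\bm Z)\bm U_*^{-1}=\bm N\bm Q_*+g(\bm M)\bm U_*^{-1}.
\]
The first term on the right is strictly lower-triangular and the second is
upper-triangular. Hence $\bm N\bm Q_*=H(\bm Z)$, and so
\begin{equation}\label{eq:inverse}
\bm N=H(\bm Z)\bm Q_*^{-1},\qquad \bm M=\bm Z-H(\bm Z)\bm A_*.
\end{equation}
Thus $F_{\bm B_*}$ is injective, hence invertible.
By continuity of determinants, $F_{\bm B}$ and $g(\bm B)$ are invertible for
all $\bm B$ in an open neighborhood $\mathcal B$ of $\bm B_*$.

The equation $F_{\bm B}(\bm N,\bm M)=\bm B$ says that
$\bm M=(\bm I_k-\bm N)\bm B$.
Its solutions in $\mathcal V$ are therefore exactly the pairs
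$(\bm I_k-\bm L^{-1},\bm L^{-1}\bm B)$ with $\bm L$ lower-unitriangular and
$\bm L^{-1}g(\bm B)$ upper-triangular.
So for $\bm B\in\mathcal B$, the matrix $g(\bm B)$ has exactly one LU
decomposition, and
\begin{equation}\label{eq:solution}
(\bm A_0(\bm B),\bm A(\bm B))=F_{\bm B}^{-1}(\bm B),\qquad
\bm Q(\bm B)=(\bm I_k-\bm A_0(\bm B))^{-1}.
\end{equation}
Now subtract the true values. We have
$\bm B-F_{\bm B}(\bm A_{0*},\bm A_*)=\bm Q_*^{-1}(\bm B-\bm B_*)$ and
$\bm Q_*^{-1}-\bm Q(\bm B)^{-1}=\bm A_0(\bm B)-\bm A_{0*}$, whence
\begin{equation}\label{eq:exact}
\begin{aligned}
(\bm A_0(\bm B)-\bm A_{0*},\ \bm A(\bm B)-\bm A_*)
&=F_{\bm B}^{-1}\bigl(\bm Q_*^{-1}(\bm B-\bm B_*)\bigr),\\
\bm Q(\bm B)-\bm Q_*&=\bm Q(\bm B)(\bm A_0(\bm B)-\bm A_{0*})\bm Q_*.
\end{aligned}
\end{equation}
Taking $\bm B=\bm B_*$ shows that \eqref{eq:def} recovers the true values.
With $f=(f_1^\top,f_2^\top,f_3^\top)^\top$, we can write \eqref{eq:exact} as
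\begin{equation}\label{eq:slope}
f(\bm b)-f(\bm b_*)=\bm D(\bm b)(\bm b-\bm b_*),\qquad \bm B\in\mathcal B,
\end{equation}
where $\bm D(\bm b)$ is the matrix of the linear map
\[
\bm\Delta\mapsto(\bm Q(\bm B)\bm N\bm Q_*,\ \bm N,\ \bm M),\qquad
(\bm N,\bm M)=F_{\bm B}^{-1}(\bm Q_*^{-1}\bm\Delta).
\]
Matrix inversion is continuous, so $\bm D$ is continuous.
Hence \eqref{eq:slope} shows that $f$ is differentiable at $\bm b_*$ with
$\bm J=\bm D(\bm b_*)$, and \eqref{eq:inverse} gives \eqref{eq:jac}.

(ii) By the ergodic theorem, $\hat{\bm\Gamma}_T\to\bm\Gamma$ almost surely.
When $\hat{\bm\Gamma}_T$ is invertible, \eqref{eq:reduced} gives
\[
\sqrt T(\hat{\bm B}_T-\bm B_*)=\bm Q_*\bm W_T\hat{\bm\Gamma}_T^{-1},\qquad
\bm W_T=\frac1{\sqrt T}\sum_{t=1}^T\bm v_t\bm X_{t-1}^\top.
\]
For $\bm C\in\R^{k\times r}$, the variable $\ve(\bm C)^\top\ve(\bm W_T)$ is
the sum $S_T$ of Lemma \ref{lem:clt} with $\bm h_t=\bm C\bm X_t$, for which
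$\sigma^2=\ve(\bm C)^\top(\bm\Gamma\otimes\bm\Omega)\ve(\bm C)$.
Hence $\ve(\bm W_T)\to^dN(\bm0,\bm\Gamma\otimes\bm\Omega)$ by the
Cram\'er--Wold device, and Slutsky's lemma gives
\[
\sqrt T(\hat{\bm b}_T-\bm b_*)
=(\hat{\bm\Gamma}_T^{-1}\otimes\bm Q_*)\ve(\bm W_T)
\to^dN(\bm0,\bm\Sigma_b).
\]
In particular, $\Prob(\hat{\bm B}_T\in\mathcal B)\to1$ and
$\bm D(\hat{\bm b}_T)\to^p\bm J$.
Put $\bm b=\hat{\bm b}_T$ in \eqref{eq:slope}, multiply by $\sqrt T$, and
apply Slutsky's lemma once more.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
By \eqref{eq:solution} and Cramer's rule, $f$ is smooth near $\bm b_*$, so
$\bm G_l$ is continuous there. Also, by the ergodic theorem,
\[
\hat{\bm\Sigma}_T=\frac1T\sum_{t=1}^T\bm e_t\bm e_t^\top
-(\hat{\bm B}_T-\bm B_*)\hat{\bm\Gamma}_T(\hat{\bm B}_T-\bm B_*)^\top
\to^p\bm\Sigma.
\]
Hence $\hat s_{lT}^2\to^ps_l^2:=
\bm w^\top\bm G_l(\bm b_*)\bm\Sigma_b\bm G_l(\bm b_*)^\top\bm w$.
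The map $H$ is onto the space of strictly lower-triangular matrices, and
multiplication by $\bm Q_*$ or $\bm Q_*^{-1}$ on either side is a bijection of
that space.
By \eqref{eq:jac}, $\bm G_1(\bm b_*)$ and $\bm G_2(\bm b_*)$ have full row
rank. So does $\bm G_3$, which selects coordinates.
As $\bm\Sigma_b$ is positive definite, $s_l^2>0$.
Theorem \ref{thm:main} and the limit law of $\hat{\bm b}_T$ now give
\[
z_{lT}-\sqrt T\,\bm w^\top\bm\theta_l(\bm b_*)/\hat s_{lT}\to^dN(0,1).
\]
In case (i), $\bm Q_*=\bm I_k$ and $g(\bm B_*)=\bm U_*$, so the subtracted
term is zero.
In case (ii), its absolute value tends to infinity in probability.
\end{proof}

\appendix
\section{Appendix: A direct proof of the central limit theorem}
We prove Lemma \ref{lem:clt} from the ergodic theorem and L\'evy's continuity
theorem, so that Theorem \ref{thm:main} depends on no quoted central limit
theorem.
Dividing by the product of the conditional characteristic functions is a
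standard device; see \citet{Jakubowski1986}.

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Since $h$ may be replaced by any real multiple of itself, it suffices to show
that $\E[e^{\mi S_T}]\to e^{-\sigma^2/2}$.

First let $h$ be bounded.
The characteristic function $\varphi$ of $\bm v_0$ satisfies
$\log\varphi(\bm x)=-\bm x^\top\bm\Omega\bm x/2+o(\|\bm x\|^2)$ as
$\bm x\to\bm0$. For large $T$, therefore,
\[
P_T:=\prod_{t=1}^T\varphi\Bigl(\frac{\bm h_{t-1}}{\sqrt T}\Bigr)
=\exp\Bigl(-\frac1{2T}\sum_{t=1}^T\bm h_{t-1}^\top\bm\Omega\bm h_{t-1}
+o(1)\Bigr),
\]
with $o(1)$ uniform over the sample space.
So $1/P_T$ is uniformly bounded for large $T$, and $P_T\to e^{-\sigma^2/2}$
almost surely by the ergodic theorem.
Each factor
$\exp(\mi\bm h_{t-1}^\top\bm v_t/\sqrt T)/\varphi(\bm h_{t-1}/\sqrt T)$
has conditional mean one given $\bm v_{t-1},\bm v_{t-2},\ldots$, so
$\E[e^{\mi S_T}/P_T]=1$.
By bounded convergence,
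\[
\E[e^{\mi S_T}]-e^{-\sigma^2/2}
=\E\bigl[e^{\mi S_T}(1-e^{-\sigma^2/2}/P_T)\bigr]\to0.
\]

For general $h$, let $S_{T,K}$ and $\sigma_K^2$ be the sum and the variance
corresponding to $h1_{\{\|h\|\le K\}}$.
The summands of $S_T-S_{T,K}$ are square-integrable martingale differences,
hence orthogonal, and so
$\E[(S_T-S_{T,K})^2]=\sigma^2-\sigma_K^2$ for every $T$.
By the bounded case,
\[
\limsup_{T\to\infty}\bigl|\E[e^{\mi S_T}]-e^{-\sigma^2/2}\bigr|
\le(\sigma^2-\sigma_K^2)^{1/2}+\bigl|e^{-\sigma_K^2/2}-e^{-\sigma^2/2}\bigr|.
\]
As $K\to\infty$, we have $\sigma_K^2\to\sigma^2$, and the right-hand side
tends to zero.
\end{proof}

\end{document}
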